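# On attaining the Chebyshev rate by the generalized MSSOR method with a fixed relaxation factor

Claude

*Autonomous unpublished manuscript*

**Keywords:** Augmented systems; Generalized MSSOR method; Variable parameters; Chebyshev polynomials; Inverse eigenvalue problem.

**Abstract.** The generalized MSSOR method (GMSSOR) is studied with a fixed relaxation factor $\omega\in(0,2)$, $\omega\ne1$, and an arbitrary prescribed real sequence of splitting parameters $\alpha$. The preconditioner is symmetric positive definite and is scaled so that the preconditioned Schur complement has its spectrum in $[a,b]\subset(0,1/8]$. Rates are worst-case rates over this interval, and $\kappa=b/a>1$. It is proved that if $|1-\omega|\le(1-1/\kappa)/3000$, then varying $\alpha$ alone produces the Chebyshev error polynomial of every degree exactly and attains the optimal factor $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $0.999\le|1-\omega|<\rho$, this factor cannot be approached, although a constant $\alpha$ attains it at $|1-\omega|=\rho$. As $\omega$ tends to $0$ or $2$, the largest speedup over constant $\alpha$ is determined up to a factor $1+o(1)$, uniformly in $\kappa$. For $\omega<1$ the constructions may use $\alpha\ge1$.

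## Introduction

Consider the augmented system

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\q\end{pmatrix},\tag{1}$$

with $A$ symmetric positive definite and $B$ of full column rank. Such systems come from mixed finite elements, least squares and optimization under equality constraints. Let $Q$ be symmetric positive definite, and let the eigenvalues of $Q^{-1}B^TA^{-1}B$ lie in $[a,b]$, where $0<a<b$. Put

$$\kappa=\frac ba,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Many relaxation methods have been proposed for (1). Golub et al. [1] introduced the SOR-like method. Bai et al. [2] introduced the GSOR method, whose optimal convergence factor is the Chebyshev factor $\rho$. Darvishi and Hessari [3] and Wu et al. [4] used symmetric sweeps. Zheng et al. [5] and Sun and Wang [6] divided $Q$ between the two sweeps by a parameter $\alpha$. Methods with four or five constant parameters again have the optimal factor $\rho$ [7, 8]. Sun and Wang compare different $\alpha$ at the same $\omega$, and they leave the best choice of $\alpha$ open.

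For fixed $\omega$, GMSSOR is a heavy-ball iteration with momentum $(1-\omega)^2$, and $\alpha$ controls its step length. The factor $\rho$ is attained with momentum $0$ by the steps of Young [9], and with momentum $\rho^2$ by the constant step of Polyak [10]. Goujaud et al. [11] optimized cyclic steps together with the momentum. Pasechnyuk-Vilensky and Takáč [12] realized the Chebyshev polynomial by recurrences in which both coefficients vary. These works do not give the optimum for a prescribed momentum between $0$ and $\rho^2$.

In this paper we fix $\omega$ and ask how far $\alpha$ alone can improve the method. We allow every prescribed real sequence $\alpha_k$ and scale $Q$ so that $b\le1/8$. There are three results.

1. If $0<|1-\omega|\le(1-1/\kappa)/3000$, the Chebyshev polynomial of every degree is attained exactly (Theorem 1). This range of $\omega$ does not shrink as the degree or $\kappa$ grows.
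2. The factor $\rho$ cannot be approached if $0.999\le|1-\omega|<\rho$. For $\kappa\ge100$, the classical value $|1-\omega|=\rho$ is isolated among the values that permit this factor (Theorem 2).
3. As $\omega\to0$ or $2$, the best speedup over constant $\alpha$ is asymptotic to an explicit function of one variable (Theorem 3).

Section 2 describes the iteration and its error polynomial. Section 3 proves the three theorems, and the last section evaluates them on an example.

## Algorithm of GMSSOR method with variable α

Fix $\omega\in(0,2)$, $\omega\neq1$, and put $r=|1-\omega|$ and $\delta=1-r$. Let $\alpha_1,\alpha_2,\dots$ be real numbers with $d_k=(1-\alpha_k\omega)[1-(1-\alpha_k)\omega]\ne0$. Step $k$ of the method of [6] is

$$\begin{cases}x^{(k-1/2)}=(1-\omega)x^{(k-1)}+\omega A^{-1}(f-By^{(k-1)}),\\[2pt] y^{(k)}=y^{(k-1)}+\omega(2-\omega)d_k^{-1}Q^{-1}(B^Tx^{(k-1/2)}-q),\\[2pt] x^{(k)}=(1-\omega)x^{(k-1/2)}+\omega A^{-1}(f-By^{(k)}).\end{cases}$$

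Define the step length $h_k=(1-r^2)^2/d_k$. Every $h\ge4\omega^2$ is obtained from

$$\alpha=\frac12+\frac{2-\omega}{2\omega}\sqrt{1-\frac{4\omega^2}{h}}\in\Big[\frac12,\frac1\omega\Big).\tag{2}$$

For $\omega>1$ this lies in the range $[0,1)$ used in [6]. For $\omega<1$ it may not. We assume $b\le1/8$, so that **every $h\ge(1+r)^2/(2b)$ is available**.

Let $(x^*,y^*)$ solve (1), and take a pair of singular vectors of $A^{-1/2}BQ^{-1/2}$ with singular value $\sqrt\mu$. Let $\eta_k$ and $\zeta_k$ be the corresponding coordinates of $Q^{1/2}(y^{(k)}-y^*)$ and $-A^{1/2}(x^{(k+1/2)}-x^*)/(1-r^2)$. Then

$$\begin{pmatrix}\eta_k\\ \zeta_k\end{pmatrix}=M(h_k,\mu)\begin{pmatrix}\eta_{k-1}\\ \zeta_{k-1}\end{pmatrix},\qquad M(h,\mu)=\begin{pmatrix}1&0\\ \sqrt\mu&r^2\end{pmatrix}\begin{pmatrix}1&-h\sqrt\mu\\0&1\end{pmatrix}.\tag{3}$$

Error components in $\ker B^T$ are multiplied by $r^2$ and do not affect the rate. With $M_n(\mu)=M(h_n,\mu)\cdots M(h_1,\mu)$, the worst-case convergence rate is

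$$R=-\limsup_{n\to\infty}\frac1n\log\max_{\mu\in[a,b]}\|M_n(\mu)\|,$$

and the convergence factor is $e^{-R}$. Let $R_{\rm var}$ be the supremum of $R$ over all sequences, and $R_{\rm const}$ its supremum over constant sequences. Replacing $(h,\mu)$ by $(ch,\mu/c)$, $c>0$, is a fixed diagonal similarity, so we may rescale the interval within proofs.

Eliminating $\eta_k$ from (3) gives

$$\zeta_k=(1+r^2-h_k\mu)\zeta_{k-1}-r^2\zeta_{k-2},\qquad \zeta_{-1}:=(\zeta_0-\sqrt\mu\,\eta_0)/r^2.\tag{4}$$

Let $Z$ be the lower shift matrix of order $n$, and put

$$T=(I-rZ)(I-rZ)^T,\qquad H=\operatorname{diag}(h_1,\dots,h_n),\qquad K=T^{-1/2}HT^{-1/2}.$$

The matrix $T$ is tridiagonal, with diagonal $(1,1+r^2,\dots,1+r^2)$ and off-diagonal entries $-r$. It satisfies

$$\det T=1,\qquad \delta^2I\le T\le(1+r)^2I,\qquad (T^{-1})_{kk}=\frac{1-r^{2(n-k+1)}}{1-r^2}.\tag{5}$$

If $x^{(0)}=A^{-1}(f-By^{(0)})$, then $\zeta_{-1}=\zeta_0$, and (4) gives $\zeta_n=P_n(\mu)\zeta_0$ with

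$$P_n(\mu)=\det(T-\mu H)=\det(I-\mu K).$$

In particular $|P_n|\le C\|M_n\|$ on $[a,b]$, with $C$ independent of $n$.

Let $g$ be the Green function of the complement of $[a,b]$ with pole at infinity, so that $g(0)=\log(1/\rho)$. The Bernstein–Walsh inequality states that

$$|P_n(z)|\le e^{ng(z)}\max_{[a,b]}|P_n|\qquad(z\in\mathbb C).\tag{6}$$

Since $P_n(0)=1$ and $\det M_n=r^{2n}$, we obtain

$$R_{\rm var}\le\min\{\log(1/\rho),\ \log(1/r)\}.\tag{7}$$

We also need the best constant parameter. For $0\le z\le\delta^2$, let $\lambda_+\ge\lambda_-$ be the roots of $\lambda^2-(1+r^2-z)\lambda+r^2$, and put $\gamma(z)=-\log\lambda_+$. For $z>\delta^2$ put $\gamma(z)=\log(1/r)$. On $[0,\delta^2)$,

$$\gamma'(z)=\frac1{S(z)},\qquad S(z)=\lambda_+-\lambda_-=\sqrt{(\delta^2-z)((1+r)^2-z)}.\tag{8}$$

Hence $\gamma$ is convex and $\gamma(z)\ge z/(1-r^2)$ on $[0,\delta^2]$.

The spectral radius of $M(h,\mu)$ is nondecreasing in $|1+r^2-h\mu|$. The best constant $\alpha$ is therefore given by (2) with $h=2(1+r^2)/(a+b)$, and

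$$R_{\rm const}=\gamma\Big(\frac{2(1+r^2)}{\kappa+1}\Big).\tag{9}$$

For $r\ge\rho$ this equals $\log(1/r)$, which is optimal by (7). The case $r<\rho$ remains.

## Convergence analysis

Prescribing $P_n$ is a multiplicative inverse eigenvalue problem. It always has complex solutions [13], but we need real ones. Classical sufficient conditions [14] compare the off-diagonal entries with the smallest gap between the prescribed zeros, which is of order $n^{-2}$ for Chebyshev zeros.

We avoid this dependence on $n$ by assigning close zeros to distant indices. That idea is due to Craig [15] and Pöschel [16], who solved additive inverse problems for Schrödinger operators by KAM iteration. Here a direct continuation argument suffices.

**Lemma 1.** Let $t_1,\dots,t_n\in[a,b]$ satisfy $|t_i-t_j|\ge\Delta|i-j|^{-2}$ for $i\ne j$. If $rb\le\Delta/200$, there are $h_1,\dots,h_n\in[1/b,2/a]$ with $P_n(\mu)=\prod_j(1-\mu/t_j)$.

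**Proof.** Write $\langle k\rangle=1+|k|$, and let $T(s)$ be $T$ with $r$ replaced by $s\in[0,r]$. Consider the pairs $(s,H)$, with $H$ positive diagonal, for which $J=H^{-1/2}T(s)H^{-1/2}$ has the eigenvalues $t_j$ and corresponding unit eigenvectors $v_j$ satisfying

$$|v_j(i)|\le\langle i-j\rangle^{-2}\qquad\text{for all }i,j.\tag{10}$$

For such a pair $J_{kk}\in[a,b]$. Hence $h_k\in[1/b,2/a]$ and $|J_{k,k+1}|\le rb$. The set of pairs is therefore compact, and it contains $(0,\operatorname{diag}(1/t_j))$.

We first show that (10) is strict for $i\ne j$. Let $i>j$; the other case follows by reversing the indices. Put $m=j+\lfloor(i-j)/2\rfloor$, and let $\Pi$ project onto the coordinates greater than $m$. Then

$$(t_l-t_j)\,v_l^T\Pi v_j=v_l^T(J\Pi-\Pi J)v_j=J_{m,m+1}\big[v_l(m)v_j(m+1)-v_l(m+1)v_j(m)\big].$$

Expand $\Pi v_j$ in the eigenbasis and take coordinate $i$. This gives

$$(1-\|\Pi v_j\|^2)\,v_j(i)=J_{m,m+1}\sum_{l\ne j}v_l(i)\,\frac{v_l(m)v_j(m+1)-v_l(m+1)v_j(m)}{t_l-t_j}.\tag{11}$$

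By (10), $\|\Pi v_j\|^2\le\sum_{k\ge2}k^{-4}<0.09$. For $m'\in\{m,m+1\}$ we have $|v_j(m')|\le4\langle i-j\rangle^{-2}$. Also $m'-j\le i-m'+2$, so that $|l-j|\le2\langle l-m'\rangle+\langle l-i\rangle$. Minkowski's inequality yields

$$\sum_l\frac{|l-j|^2}{\langle l-i\rangle^2\langle l-m'\rangle^2}\le9\sum_{k\in\mathbb Z}\langle k\rangle^{-2}<21.$$

Thus (11) implies

$$0.91\,|v_j(i)|\le\frac{rb}{\Delta}\cdot2\cdot4\cdot21\,\langle i-j\rangle^{-2}\le0.84\,\langle i-j\rangle^{-2},$$

which proves strictness.

Now take a pair with maximal $s$. The eigenvalues of $J$ are simple, so they and their eigenvectors depend smoothly on $(s,H)$ nearby. The derivative of the logarithm of eigenvalue $j$ with respect to $\log h_k$ is $-v_j(k)^2$. This Jacobian is strictly diagonally dominant, because $\sum_{k\ne j}v_j(k)^2<0.18$ and $\|v_j\|=1$.

If $s<r$, the implicit function theorem gives a solution with larger $s$ and the same eigenvalues. It still satisfies (10), by strictness for $i\ne j$ and normalization for $i=j$. Hence $s=r$. The zeros of $P_n$ are the eigenvalues of $J$, and $P_n(0)=1$. ■

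The required ordering comes from the Fibonacci lattice [17].

**Lemma 2.** For every $n$, the zeros of the Chebyshev polynomial of degree $n$ on $[a,b]$ can be ordered so that $|t_i-t_j|\ge(b-a)/(15|i-j|^2)$ for $i\neq j$.

**Proof.** Let $n\ge2$. Let $N$ be the least Fibonacci number with $N\ge\max(n,3)$, and let $G$ be its predecessor. Then $N/2\le G\le2N/3$, $G\le n$ and $G^2+GN-N^2=\pm1$.

Let $0<k<N$ and $s=kG-lN$ with $l$ an integer. Then $s\ne0$, and

$$N^2\le N^2|l^2+kl-k^2|=|\pm k^2-ks(2G+N)+s^2|.$$

If $k|s|<N/3$, then $k^2+s^2\le k^2s^2+1$ makes the right side smaller than $8N^2/9+1\le N^2$. Hence $k|s|\ge N/3$.

For $1\le j\le n$, let $p(j)\in\{1,\dots,n\}$ be the rank of $jG\bmod N$ among these $n$ residues. Since $G^2\equiv\pm1\pmod N$, consecutive residues have indices that differ by $G$ or $N-G$. The unused indices $n+1,\dots,N$ differ by less than $N-G\le G$, so no two consecutive residues are both unused. Passing to ranks therefore at most halves distances, and $|p(i)-p(j)|\ge n/(6|i-j|)$.

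Put $\theta_j=\pi(p(j)-\frac12)/n$ and $t_j=\frac{a+b}2-\frac{b-a}2\cos\theta_j$. By concavity of the sine,

$$\frac{|t_i-t_j|}{b-a}\ge\sin^2\frac{\theta_i-\theta_j}2\ge\frac{\sin^2(\pi/12)}{|i-j|^2}>\frac1{15|i-j|^2}.\qquad■$$

**Theorem 1.** Let $b\le1/8$ and $0<|1-\omega|\le(1-1/\kappa)/3000$. Let $\mathcal C_n$ be the Chebyshev polynomial of degree $n$ on $[a,b]$, normalized by $\mathcal C_n(0)=1$.

(1) For every $n$ there are $\alpha_1,\dots,\alpha_n\in[\frac12,\frac1\omega)$, depending only on $n,a,b,\omega$, such that $P_n=\mathcal C_n$. Thus the starting vector $x^{(0)}=A^{-1}(f-By^{(0)})$ gives

$$x^{(n+1/2)}-x^*=\mathcal C_n(A^{-1}BQ^{-1}B^T)(x^{(0)}-x^*).$$

(2) One infinite sequence in $[\frac12,\frac1\omega)$ has rate $R=R_{\rm var}=\log(1/\rho)$.

**Proof.** Part (1) follows from Lemmas 1 and 2 with $\Delta=(b-a)/15$, and from (2).

For part (2) we bound the whole matrix $M_n$ for these parameters, with $n\ge3$. Constants $C$ are independent of $n$. Let $P_{[i,j]}$ be the principal minor of $T-\mu H$ on the indices $i,\dots,j$. By (3) and (4),

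$$\zeta_k=P_{[1,k]}\zeta_0+r^2P_{[2,k]}(\zeta_0-\zeta_{-1}),\qquad \sqrt\mu\,\eta_n=\zeta_n-r^2\zeta_{n-1}.$$

It suffices to bound the four minors with $i\in\{1,2\}$ and $j\in\{n-1,n\}$. By Jacobi's identity, each is $P_n$ times a principal minor of order at most two of

$$(T-\mu H)^{-1}=H^{-1/2}(J-\mu I)^{-1}H^{-1/2}.$$

The ellipse $g(\mu)=1/n$ has distance at least $(b-a)/(4n^2)$ from $[a,b]$. On it, this inverse has norm at most $Cn^2$, and $|P_n|\le2e\rho^n$ by (6). The maximum principle gives

$$\max_{[a,b]}\|M_n\|\le Cn^4\rho^n.$$

Concatenate the blocks of lengths $3,4,5,\dots$. The blocks up to length $m$ contain about $m^2/2$ steps, and their prefactors multiply to $e^{O(m\log m)}$. An incomplete next block costs $e^{O(m)}$, because $h_k\le2/a$. Hence $R\ge\log(1/\rho)$, and (7) gives equality. ■

The factor $\rho$ is thus attained for small $r$ and for $r=\rho$. One might expect it for all $r$ in between, but this is false. For $h>0$ put

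$$\phi(h)=\log h-1+\frac1h,\qquad \chi(h)=\frac{\phi(1/h)}{\phi(h)},\qquad\chi(1)=1.$$

Since $\phi(1/h)=\int_1^hs\,\phi'(s)\,ds$, the number $\chi(h)$ is a weighted mean of the points between $1$ and $h$. It increases with $h$.

**Theorem 2.** Let $0<r<\rho$. Then $R_{\rm var}<\log(1/\rho)$ in each of the following cases.

Case 1: $\displaystyle\frac{1+r^2}{1-\rho^2}>\chi\Big(\frac{1-r^2}{(1-\rho)^2}\Big)$. For every $\kappa\ge100$, this holds for all $r<\rho$ sufficiently close to $\rho$.

Case 2: $r\ge0.999$.

**Proof.** Rescale so that $[a,b]=[(1-\rho)^2,(1+\rho)^2]$, and suppose that $R_{\rm var}=\log(1/\rho)$. Then along a sequence $n\to\infty$ there are real matrices $H$, depending on $n$, with $\max_{[a,b]}|P_n|^{1/n}\to\rho$.

A standard argument locates the zeros. The subharmonic functions $v_n=\frac1n\log(|P_n|/\max_{[a,b]}|P_n|)$ satisfy $v_n\le g$ and $v_n(0)\to g(0)$. They are therefore relatively compact in $L^1_{\rm loc}$, and each subharmonic limit $v$ has $v\le g$ and $v(0)\ge g(0)$ [18, Theorem 4.1.9]. By the maximum principle, $v=g$ off $[a,b]$. Taking Laplacians shows that the zeros of $P_n$ tend in distribution to the arcsine law. This is the law of $t=|1-\rho e^{i\theta}|^2$ with $\theta$ uniform.

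The eigenvalues of $K$ are the reciprocals of these zeros. By (5) and the min–max principle, the ordered eigenvalues of $K$ are the ordered $h_k$ multiplied by factors in $[(1+r)^{-2},\delta^{-2}]$. So all but $o(n)$ of the $h_k$ lie in a fixed compact subset of $(0,\infty)$. Replace the others by $1$. This change has rank $o(n)$ and preserves the limiting distribution. All eigenvalues of $K$ now lie in a fixed compact subset of $(0,\infty)$.

The means of $\log t$, $t$ and $1/t$ are $0$, $1+\rho^2$ and $1/(1-\rho^2)$. Write a bar for the average over $k\le n$. Evaluating $\log\det K$, $\operatorname{tr}K^{-1}$ and $\operatorname{tr}K$ with (5), we find

$$\overline{\log h}\to0,\qquad \overline{\phi(h)}\to\frac{\rho^2-r^2}{1+r^2},\qquad \overline{\phi(1/h)}\to\frac{\rho^2-r^2}{1-\rho^2}.\tag{12}$$

*Case 1.* The matrix $K$ is similar to $H^{1/2}T^{-1}H^{1/2}$. Convexity of the positive part gives

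$$\sum_k\big(h_k(T^{-1})_{kk}-1/a\big)_+\le\operatorname{tr}(K-I/a)_+=o(n).$$

Thus $\overline{(h-X)_+}\to0$ for $X=(1-r^2)/a$. It follows that $\overline{\phi(1/h)}\le\chi(X)\overline{\phi(h)}+o(1)$. By (12), this contradicts the hypothesis.

At $r=\rho$, the hypothesis reads $(s+1/s)/2>\chi(s)$ with $s=\sqrt\kappa$. It follows from $s/2>\chi(s)$, which is equivalent to

$$s(\log s-3)+3+2\log s>0.$$

The left side exceeds $0.6$ at $s=10$ and increases for $s\ge10$. Continuity in $r$ completes this case.

*Case 2.* For positive diagonal $H$ define

$$\Lambda(H)=\frac1n\operatorname{tr}\big[\delta^2K(I+\delta^2K)^{-1}\big]=1-\frac1n\operatorname{tr}\big[T(T+\delta^2H)^{-1}\big].$$

This function is concave in $H$. Put

$$c_s=\sqrt{\delta^2+(1+s)^2},\qquad \Lambda_s=\frac1{2\pi}\int_0^{2\pi}\frac{\delta^2\,d\theta}{\delta^2+|1-se^{i\theta}|^2}=\frac{\delta^2}{c_s\sqrt{\delta^2+(1-s)^2}}.$$

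Our matrices satisfy $\Lambda(H)\to\Lambda_\rho$.

For a continuous function $F$, the entries $F(T)_{kk}$ tend to the mean of $F(|1-re^{i\theta}|^2)$ as $k$ moves away from both ends. This is immediate for polynomials and follows in general by approximation. Hence $\Lambda(I)\to\Lambda_r$. Likewise, the bounded derivatives

$$n\,\partial_{h_k}\Lambda(I)=\delta^2[T(T+\delta^2I)^{-2}]_{kk}$$

tend, away from the ends, to a constant $\varepsilon$ with $0<\varepsilon\le\Lambda_r<1/2800$.

Let $X=1+1/\varepsilon$, so that $\phi(X)>6.9$. Replace each $h_k>X$ by $1$. By interlacing, each replacement lowers $n\Lambda$ by at most one. The tangent inequality at $I$ then gives

$$\Lambda(H)-\Lambda(I)\le\overline{\min\{\varepsilon(h-1),1\}}+o(1).$$

For all $h>0$,

$$\min\{\varepsilon(h-1),1\}-\varepsilon\log h\le\phi(h)/\phi(X).$$

Indeed, for $h\le X$ the left side is $\varepsilon\chi(h)\phi(h)$, and $\varepsilon\chi(X)\le1/\phi(X)$. For $h>X$ the left side is at most $1$. Now (12) yields

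$$\Lambda_\rho-\Lambda_r\le\frac{\rho^2-r^2}{6.9(1+r^2)}<0.1451(\rho-r).\tag{13}$$

On the other hand, write $1-\rho=z\delta$ with $0<z<1$, and put $y=\sqrt{1+z^2}$. Since $1+z\ge y^2\ge y$,

$$\frac1y-\frac1{\sqrt2}=\frac{(1-z)(1+z)}{\sqrt2\,y(\sqrt2+y)}\ge\frac{1-z}{2+\sqrt2}.$$

Also $c_r,c_\rho\in[1.999,2.001]$ and $c_\rho-c_r\le\rho-r=(1-z)\delta$. Therefore

$$\Lambda_\rho-\Lambda_r=\frac\delta{c_\rho}\Big(\frac1y-\frac1{\sqrt2}\Big)-\frac{\delta(c_\rho-c_r)}{\sqrt2\,c_rc_\rho}\ge(0.1463-0.0002)(\rho-r).$$

This contradicts (13). ■

We next determine the optimum as $\delta\to0$. **From now on the interval is rescaled to $[a,1]$, with $a=1/\kappa$.** We use the Marchenko–Pastur probability measure and its potential,

$$dw(s)=\frac2\pi\sqrt{\frac{1-s}s}\,ds\quad(0<s<1),\qquad V(z)=\int\log|z-s|\,dw(s).$$

The function $V$ is continuous, and $V(0)=-1-\log4>-3$. The Stieltjes transform of $w$ is $2-2\sqrt{1-1/z}$, whose modulus is at most $2|z|^{-1/2}$. Consequently

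$$V'(z)=2-2\sqrt{(1-1/z)_+}\quad(z\in\mathbb R\setminus\{0\}),\qquad |V(z)-V(z')|\le6|z-z'|^{1/2}\quad(z,z'\in\mathbb C).\tag{14}$$

The following lemma limits the frequency of long steps. It is in the spirit of the sum rules for Jacobi matrices [19].

**Lemma 3.** Let $\kappa\ge4$ and $h_*=2(1+r^2)$. Every sequence of nonzero real steps with $R>0$ satisfies

$$\limsup_{n\to\infty}\frac1n\sum_{k\le n,\ h_k>h_*}\phi(h_k/h_*)\le\log\frac1r+\frac4\kappa.$$

**Proof.** Put $W(H)=\int\log|P_n|\,dw=\operatorname{tr}\Psi(K)$, where $\Psi(\lambda)=\log|\lambda|+V(1/\lambda)$. By (14), $\Psi'(\lambda)\ge\lambda^{-1}-2\lambda^{-2}$. With $v=T^{-1/2}e_k$,

$$\frac{\partial W}{\partial h_k}=v^T\Psi'(K)v\ge v^T(K^{-1}-2K^{-2})v=\frac1{h_k}-\frac{2T_{kk}}{h_k^2}\ge\frac1{h_k}-\frac{h_*}{h_k^2}.$$

Let $\hat H$ have the entries $\min(h_k,h_*)$. Integration in one coordinate at a time gives

$$\sum_{h_k>h_*}\phi(h_k/h_*)\le W(H)-W(\hat H).\tag{15}$$

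For any real $H$, with $\lambda_j$ the eigenvalues of $K$,

$$\frac{r^{n-1}}{|P_n(\mu)|}=\big|[(T-\mu H)^{-1}]_{1n}\big|\le\delta^{-2}\max_j|1-\mu\lambda_j|^{-1}.$$

The integral $\int|1-\mu\lambda|^{-1/4}dw(\mu)$ is bounded uniformly in real $\lambda$. This is clear for $\lambda\le1/2$, and otherwise follows from Hölder's inequality with exponents $3$ and $3/2$. So the fourth root of the left side has integral $O(n)$. Jensen's inequality, applied to $\hat H$, gives $W(\hat H)\ge n\log r-O(\log n)$.

For the given sequence and large $n$, we have $|P_n|\le1$ on $[a,1]$. By (6), $\log|P_n|\le ng(0)\le3n\sqrt a$ on $[0,a]$. Since $w([0,a])\le4\sqrt a/\pi$, it follows that $W(H)\le4an$. Substitute both bounds in (15). ■

**Theorem 3.** Let $Q$ be scaled as in Section 2. Put $\ell=\log(1/\delta)$, $u=\kappa\delta^2/\ell$ and

$$\Phi(u)=\int_0^1\sqrt{1+u/s}\,ds=\sqrt{1+u}+u\operatorname{arsinh}(u^{-1/2}).$$

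As $\delta=\min(\omega,2-\omega)\to0$, uniformly in $\kappa>1$,

$$R_{\rm var}=(1+o(1))\,\Phi(u)\,R_{\rm const}.$$

**Proof.** It suffices to consider sequences with $\delta\to0$ along which both $\kappa\delta^2$ and $u$ converge in $[0,\infty]$. Let $c=\lim\kappa\delta^2$. By (8), uniformly for $0<z\le\delta^2$,

$$\gamma(z)\sim\frac z{2\delta}\,\psi\Big(\frac z{\delta^2}\Big),\qquad \psi(s)=\frac2{1+\sqrt{1-s}}.\tag{16}$$

If $c\le4$, then $\Phi(u)\to1$, and (7) and (9) give $R_{\rm var}\sim R_{\rm const}\sim\delta$. Let $c>4$ and put $R_0=2/(\kappa\delta)$. Then $R_{\rm const}\sim\psi(4/c)R_0$.

*Upper bound for the rate.* Fix $\varepsilon>0$ with $4(1+\varepsilon)<c$. Put $v=u+\varepsilon$, $a'=(1+v)a$ and $\lambda_0=h_*/\delta^2$. Then $\lambda_0a'\to4(1+\varepsilon)/c<1$, so in particular $a'<1$ for small $\delta$. The harmonic measure of $[a,a']$ at $0$ and the value at $0$ of its Green function are

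$$d\nu(\mu)=\frac{\sqrt{aa'}\,d\mu}{\pi\mu\sqrt{(\mu-a)(a'-\mu)}},\qquad g_0=2\operatorname{arsinh}(v^{-1/2}).$$

Let $F(\lambda)=-\int\log|1-\lambda\mu|\,d\nu(\mu)$. The difference between $\log|1-\lambda z|$ and this Green function is subharmonic off $[a,a']$, including at infinity. Hence $F\le g_0$. Moreover, $F\le0$ for $\lambda\le0$, and $F$ is convex and increasing on $[0,1/a']$.

Define $\tilde F$ to be $0$ on $(-\infty,0]$, $F$ on $[0,\lambda_0]$ and $g_0$ on $[1/a',\infty)$, with linear interpolation in between. Then $\tilde F\ge F$ is nondecreasing, takes values in $[0,g_0]$, and has Lipschitz constant at most $g_0a'/(1-\lambda_0a')$.

Take any sequence with $R>0$, and put $X=1/(\delta\ell)$. Then $H\le h_*I+H'+H''$, where the diagonal matrices $H'$ and $H''$ contain the excesses $h_k-h_*$ for $h_*<h_k\le Xh_*$ and for $h_k>Xh_*$, respectively. The bound in Lemma 3 is $(1+o(1))\delta$, and $\phi(X)\sim\ell$. Thus, for each fixed $s>0$,

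$$\limsup_n\frac{\operatorname{rank}H''}n\le(1+o(1))\frac\delta\ell,\qquad \limsup_n\frac{\operatorname{tr}H'}n\le h_*\Big(s+\frac{1+o(1)}{\ell\,\phi(1+s)}\Big).\tag{17}$$

The second limit superior therefore tends to zero with $\delta$, uniformly over the sequences.

By eigenvalue monotonicity, interlacing and (5),

$$nR-o(n)\le\operatorname{tr}F(K)\le\operatorname{tr}\tilde F(K)\le\operatorname{tr}F(h_*T^{-1})+\frac{g_0a'\operatorname{tr}H'}{(1-\lambda_0a')(1-r^2)}+g_0\operatorname{rank}H''.$$

For $0\le z\le\delta^2$, the leading minors $p_k$ of $T-zI$ satisfy

$$p_k-\lambda_+p_{k-1}=\lambda_-(p_{k-1}-\lambda_+p_{k-2}),\qquad p_0=p_{-1}=1.$$

Hence $p_n\ge\lambda_+^n$. Convexity of $\gamma$ and $\int\mu\,d\nu=\sqrt{aa'}$ give

$$\operatorname{tr}F(h_*T^{-1})\le n\int\gamma(h_*\mu)\,d\nu\le n\sqrt{a/a'}\;\gamma(h_*a').$$

Use (16), (17) and $g_0\sqrt{1+v}\le2\sqrt{1+1/\varepsilon}$. We obtain

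$$R_{\rm var}\le(1+o(1))R_0\Big[\psi\Big(\frac{4(1+\varepsilon)}c\Big)\sqrt{1+v}+u\operatorname{arsinh}(v^{-1/2})\Big].$$

The bracket is at most $\psi(4(1+\varepsilon)/c)\sqrt{1+\varepsilon}\,\Phi(u)$. Letting $\varepsilon\to0$ proves the upper bound.

*Construction.* If $u\to0$, a constant parameter suffices. Otherwise $c=\infty$, and we fix $\varepsilon\in(0,\frac12]$ with $\varepsilon<\lim u$. Below, $\delta$ is small enough in terms of $\varepsilon$, and constants $C$ depend only on $\varepsilon$. Put

$$\tau=\frac{\delta^2}\ell=ua,\qquad a'=a+\tau,\qquad h_0=(1-\varepsilon)(1+r)^2,\qquad \sigma=\frac{h_0}{1-r^2}.$$

Let $N$ be the image of $w$ under $s\mapsto a+\tau s$. Then $\int\log(a'/t)\,dN(t)\le-V(0)<3$. By (14), for real $\xi\ge a$,

$$U(\xi):=\int\log\Big|1-\frac\xi t\Big|\,dN(t)=V\Big(\frac{\xi-a}\tau\Big)-V\Big(-\frac1u\Big)\le\frac{2\xi}\tau-\frac{2\Phi(u)}u.\tag{18}$$

To each $t\in[a,a']$ assign a block of $2m$ steps, where

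$$m=\Big\lceil\frac{1+3\varepsilon}{\sigma\tau}+\frac2\delta\log\frac{a'}t\Big\rceil,\qquad\text{so that}\qquad 2\delta m\ge(1+3\varepsilon)\ell+4\log\frac{a'}t.\tag{19}$$

Step $m+1$ has length $h_0+(1-r^2)/t$, and all other steps have length $h_0$. All these lengths are available. With $M_0=M(h_0,\mu)$, the block matrix is

$$\Gamma=M_0^mEM_0^m,\qquad E=I-\frac{1-r^2}t\sqrt\mu\;e_1e_2^T.$$

We estimate $\Gamma$ in three ranges of $\mu$.

Case 1: $a\le\mu\le\varepsilon\delta^2/4$. Here $S=S(h_0\mu)$ lies between $(1-\varepsilon)(1-r^2)$ and $1-r^2$. Put

$$\xi=\frac{(1-r^2)\mu}S\in\Big[\mu,\frac\mu{1-\varepsilon}\Big],\qquad z=\frac\xi t,\qquad \theta=\Big(\frac{\lambda_-}{\lambda_+}\Big)^m\le e^{-\delta m/2}\le\delta^{1/4}\frac t{a'}.$$

In the eigenbasis $(1-\lambda_\mp,\sqrt\mu)^T$ of $M_0$, which does not depend on $t$,

$$\Gamma=\lambda_+^{2m}Y,\qquad Y=\begin{pmatrix}1-z&-z\theta\\z\theta&(1+z)\theta^2\end{pmatrix}.$$

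We claim that $\|Y\|^2\le(1-z)^2+3z^2\theta^2$ when $\theta\le1/3$. For $z\ge1/2$, the Frobenius norm gives this. For $z<1/2$, changing the sign of the first row makes $Y$ symmetric. Its eigenvalues give $\|Y\|\le1-z+z^2\theta^2/(1-z)$, and squaring proves the claim.

Put $\beta=2\delta^{1/4}\xi/\tau$. Since $\lambda_+\le e^{-\sigma\mu}$, the norm in this basis satisfies

$$\log\|\Gamma\|\le-\frac{(2+6\varepsilon)\mu}\tau+\log\Big|1+i\beta-\frac\xi t\Big|.\tag{20}$$

By (14), the integral of the last term against $N$ is

$$\log|1+i\beta|+U\Big(\frac\xi{1+i\beta}\Big)\le U(\xi)+\beta+6\sqrt{\beta\xi/\tau}\le U(\xi)+\frac{\varepsilon\xi}\tau.$$

Now $(2+\varepsilon)\xi\le(2+6\varepsilon)\mu$. By (18), the right side of (20) has integral at most $-2\Phi(u)/u$.

In the other two cases $\|M_0-I\|\le C\sqrt\mu$. Let $\varrho$ be the spectral radius of $M_0$, and $\lambda_\pm$ its possibly complex eigenvalues. The Schur form gives

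$$\|M_0^m\|\le\varrho^m\big(1+C\sqrt\mu\,\min\{m,|\lambda_+-\lambda_-|^{-1}\}\big).$$

Also $\|E\|\le(1+2\ell\sqrt\mu/\delta)\,a'/t$.

Case 2: $\varepsilon\delta^2/4\le\mu\le4\delta^2$. Here $\varrho=e^{-\gamma(h_0\mu)}\le e^{-\varepsilon\delta/16}$, so $\|M_0^m\|\le Ce^{-\varepsilon\delta m/32}$. By (19),

$$\|\Gamma\|\le C\ell\,\delta^{\varepsilon/32}\,a'/t.\tag{21}$$

Case 3: $4\delta^2\le\mu\le1$. Here $\varrho=r$ and

$$|\lambda_+-\lambda_-|^2=(h_0\mu-\delta^2)((1+r)^2-h_0\mu)\ge\varepsilon\mu/4.$$

Thus $\|M_0^m\|^2\le Cr^{2m}\le C\delta^{1+3\varepsilon}$, and (21) holds again.

The function $\Phi(u)/u$ decreases, and $u\ge\varepsilon$. For small $\delta$, the logarithm of the right side of (21) therefore also has integral at most $-2\Phi(u)/u$.

Take equally spaced quantiles of $N$ as the values of $t$, concatenate their blocks, and repeat periodically. The bounds (20) and (21) are continuous on compact ranges of $(t,\mu)$. As the number of quantiles grows, the averages of the logarithmic bounds converge uniformly in $\mu$ to their integrals. The limiting mean block length is at most

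$$\frac{2(1+3\varepsilon)}{\sigma\tau}+\frac{12}\delta+2\le\frac{2(1+4\varepsilon)}{\sigma\tau}.$$

For each $\mu$, the spectral radius of one period is at most the product of the block norms. Hence

$$R_{\rm var}\ge\frac{\sigma a\,\Phi(u)}{1+4\varepsilon}=\frac{1-\varepsilon}{1+4\varepsilon}\cdot\frac{1+r}2\,R_0\Phi(u).$$

Letting $\delta\to0$ and then $\varepsilon\to0$ finishes the proof. ■

**Remark 1.** As $\delta\to0$, a constant $\alpha$ is asymptotically optimal if and only if $\kappa\delta^2=o(\log(1/\delta))$. If instead $u\to\infty$, then $\Phi(u)\sim2\sqrt u$, and the attainable fraction of the Chebyshev rate is

$$\frac{R_{\rm var}}{\log(1/\rho)}\sim\frac2{\sqrt{\log(1/\delta)}}.$$

**Remark 2.** The constants $3000$ and $0.999$ have not been optimized. The exact set of $r<\rho$ with $R_{\rm var}=\log(1/\rho)$ is not determined here.

## Numerical example

**Example.** Let $b=1/8$ and $\kappa=400$, so that $\rho=19/21\approx0.9048$. The entries of Table 1 are evaluated from the formulas above; they are not measured iteration counts.

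For $\omega=0.1$, one of the values used in [6], we have $r=0.9<\rho$, so (7) leaves room for the Chebyshev factor. However,

$$\frac{1+r^2}{1-\rho^2}\approx9.98,\qquad \chi\Big(\frac{1-r^2}{(1-\rho)^2}\Big)=\chi(20.9475)\approx8.09,$$

and Case 1 of Theorem 2 excludes it. For $\omega=1.0003$ the best constant $\alpha$ is much slower, yet variable $\alpha$ attains $\rho$.

Table 1: Optimal convergence factors for $\kappa=400$

| $\omega$ | Constant $\alpha$ | Variable $\alpha$ | Reason |
|---|---|---|---|
| $0.05$ | $0.95$ | $0.95$ | (7), (9) |
| $2/21$ | $\rho$ | $\rho$ | (7), (9) |
| $0.1$ | $0.9301$ | strictly greater than $\rho$ | Theorem 2 |
| $1.0003$ | $0.9950$ | $\rho$ | Theorem 1 |
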